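# Precision of Strong Convexity Estimates for Optimal Fixed-Step Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast gradient method keeps its bound $(1-\sqrt{\mu/L})^N$ when the strong convexity parameter $\mu$ is replaced by online upper estimates with small errors of order $1/k^2$. We determine how far this can be improved for smooth unconstrained problems in high dimension with $\mu\le L/2$, over all methods whose step coefficients are functions of the estimates received so far. With summable errors, a triple momentum scheme attains the optimal bound $O((1-\sqrt{\mu/L})^{2N})$. Our main result is the converse: if the error tolerances are nonincreasing and not summable, no such method guarantees this bound, whatever its memory. For relative tolerances $\delta_k\le\sqrt{\mu/L}$, the unavoidable loss is a factor $\exp(\Theta(\sqrt{\mu/L}\sum_{k<N}\delta_k))$, up to absolute constants. The same holds for all $\delta_k\le1$ among methods with coefficients of size $O(\sqrt{L/\mu})$. The lower bounds concern worst-case estimates and do not cover rules that compute estimates from the iterates.

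## 1 Introduction

Consider the problem
$$\min f(x)$$
in the variable $x\in\mathbb R^d$, where $f$ is $L$-smooth and $\mu$-strongly convex, and write $q=\mu/L$. After $N$ gradient evaluations, the fast gradient method [Nesterov, 2018] reduces the primal gap by a factor of order
$$(1-\sqrt q)^N,\tag{1}$$
while the triple momentum method (TMM) of Van Scoy et al. [2018] reduces it by a factor of order
$$(1-\sqrt q)^{2N}.\tag{2}$$
The second rate cannot be improved in high dimension [Drori and Taylor, 2022]. Both methods take $\mu$ as an input.

Barré and d'Aspremont [2019] asked how precisely $\mu$ must be known. Their algorithm receives nonincreasing upper estimates $\mu_k$, one per iteration. Their Proposition 2.8 shows that (1) survives if $\mu_k-\mu\le C/(k+1)^2$, for an explicit $C\le\sqrt{\mu L}/3$, and they remark that the argument extends to summable errors. They give no converse.

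Earlier lower bounds treat the two extremes. Arjevani and Shamir [2016] show that oblivious methods lose acceleration when they have no information on $\mu$, and Drori and Taylor [2022] assume that $\mu$ is known exactly. For convex functions, Grimmer et al. [2026] prove that the exactly optimal fixed-step method is unique, and leave the strongly convex case open. None of these results measures the cost of a small error on $\mu$. Another line of work adapts to $\mu$ through observed function values and gradients, with restarts [Roulet and d'Aspremont, 2017] or without them [Barré et al., 2020; Kuruzov et al., 2026; Benedetti et al., 2026].

We ask what precision alone can guarantee, over all methods whose coefficients are functions of the estimates. We call these *plug-in methods*. Our results, all for $\mu\le L/2$, are the following.

- A plug-in version of TMM attains (2) under summable errors. On smooth problems, this squares the rate of Barré and d'Aspremont under their hypothesis.
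- For nonincreasing tolerances, summability is necessary for any plug-in method to guarantee (2). This holds even if the method has unlimited memory and knows the tolerances, the horizon and $f^*$.
- Relative tolerances $\delta_k$ cost a factor $\exp(\Theta(\sqrt q\sum_k\delta_k))$. We prove this for all plug-in methods when $\delta_k\le\sqrt q$, and for methods with coefficients $O(1/\sqrt q)$ when $\delta_k\le1$.

The main step shows that the coefficients of a nearly optimal method determine $\mu$, with an error *linear* in the method's suboptimality. We use performance estimation certificates [Drori and Teboulle, 2014; Taylor et al., 2017] and, like Grimmer et al. [2026], a triangular factorization of the multiplier matrix. The new ingredient is a stability estimate that is local in time and uniform in $N$ and $q$.

### Notation

Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions, with minimizer $x^*$ and optimal value $f^*$. We assume $0<q\le1/2$ and set
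$$a=\sqrt q,\qquad \rho=1-a,\qquad \omega=\frac{1-a}{1+a}.$$
The same quantities computed from $\mu_k$ are $a_k,\rho_k,\omega_k$. In lemmas and proofs we normalize $L=1$, $x^*=0$, $f^*=0$, so that $\mu=a^2$, and write
$$g_k=\nabla f(x_k),\qquad w_k=x_k-g_k,\qquad u_k=g_k-\mu x_k=(1-\mu)g_k-\mu w_k.$$
From here on, the constants $c,C>0$ and those implied by $O(\cdot)$ are absolute.

## 2 Optimal Acceleration of Smooth and Strongly Convex Functions

### 2.1 TMM with Known Strong Convexity Parameter

When $\mu_k=\mu$ for all $k$, Algorithm 1 is TMM, written on the points where gradients are evaluated.

> **Algorithm 1** (Plug-in TMM)
>
> **Input:** $x_0$, $L$, $(\mu_k)$. Set $v_0=0$.
>
> **for** $k=0,\dots,N-1$ **do**
>
> $\qquad w_k=x_k-\frac1L\nabla f(x_k)$
>
> $\qquad v_{k+1}=\omega_k\left(\rho_kv_k-\frac2L\nabla f(x_k)\right)$
>
> $\qquad x_{k+1}=w_k+v_{k+1}$
>
> **Output:** $w_{N-1}$.

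Using the true parameter, define $z_k=w_k+\frac{1+a}{2a}v_{k+1}$, with $w_{-1}=z_{-1}=x_0$. Substituting $x_k=w_{k-1}+v_k$ gives, for arbitrary vectors $g_k$,
$$w_k=\rho^2w_{k-1}+2a\rho z_{k-1}-u_k,\qquad z_k=\rho z_{k-1}-\frac{u_k}{a}.\tag{3}$$
The first identity always holds, and the second holds when $\mu_k=\mu$. Let
$$\phi_k=(1-\mu)\left(f(x_k)-\tfrac12\|g_k\|^2\right)-\tfrac\mu2\|w_k\|^2,\qquad W_k=\max\left\{\sqrt{\phi_k+\mu\|z_k\|^2},\ \tfrac a2\|w_k\|\right\}.$$
Lemma A.1 shows that $\phi_k\ge0$. The first term in $W_k$ comes from the usual potential of TMM (see d'Aspremont et al. [2021]). The second is added to control perturbations.

**Lemma 2.1.** *If $k\ge1$ and $\mu_k=\mu$, then $W_k\le\rho W_{k-1}$.*

**Proof.** See Appendix B.1. ∎

### 2.2 TMM with Estimates of Strong Convexity Parameter

An overestimate changes this contraction factor in proportion to the error.

**Proposition 2.2.** *Let $f\in\mathcal F_{\mu,L}$ and $\mu\le\mu_k\le L/2$ for all $k$. The output of Algorithm 1 satisfies*
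$$f(w_{N-1})-f^*\le24\,\rho^{2(N-1)}\exp\left(15\sum_{k=1}^{N-1}\frac{\mu_k-\mu}{\sqrt{\mu L}}\right)\left(f(x_0)-f^*\right).$$

**Proof.** See Appendix B.2. ∎

Under the hypothesis of Barré and d'Aspremont, who also take $\mu_0\le L/2$, the exponential is at most $e^4$. Moreover, a constant relative error of $1/15$ already gives (1), because $\rho e^a\le1$. The estimates therefore need not converge to obtain (1), and we study the required precision at the optimal rate (2).

## 3 Lower Bounds for Fixed-Step Methods

A *fixed-step method* with $N$ steps is an array of real coefficients $h_{k,i}$, which generates
$$x_k=x_0-\frac1L\sum_{i<k}h_{k,i}\nabla f(x_i),\qquad 1\le k\le N.\tag{4}$$
The points $x_0,\dots,x_{N-1}$ are its queries, and $x_N$ now denotes its output. Let $R_N$ be the smallest constant such that
$$f(x_N)-f^*\le R_N\left(f(x_0)-f^*\right)$$
for all $f\in\mathcal F_{\mu,L}$ on $\mathbb R^{N+1}$ and all $x_0$.

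### 3.1 Lower Bound with Known Strong Convexity Parameter

In this subsection we show that $R_N$ exceeds (2) by a factor exponential in the distance between the method and TMM.

A *trajectory* is a vector of scalars $\xi=(x_0,g_0,\dots,g_{N-1})\in\mathbb R^{N+1}$. It need not come from a function. Through (4), the quantities $x_k,w_k,u_k$ are linear forms in $\xi$. Write $w=(w_k)_{k<N}$ and $u=(u_k)_{k<N}$, and define the quadratic form
$$J=2\mu w_0^2+w_0u_0+u_0^2.$$

**Lemma 3.1.** *For every $\tau>R_N$ there is a matrix $M$, with nonpositive off-diagonal entries and positive row and column sums, such that on all trajectories*
$$J-w^TMu\ \ge\ \frac{\mu}{8\tau}x_N^2.\tag{5}$$

**Proof.** See Appendix B.3. ∎

We eliminate the indices of $M$, starting from the last. Set $M^{(N-1)}=M$ and $d_k=M^{(k)}_{kk}$, and for $i,j<k$ let
$$M^{(k-1)}_{ij}=M^{(k)}_{ij}-M^{(k)}_{ik}M^{(k)}_{kj}/d_k.$$
Off-diagonal entries remain nonpositive. The row sums satisfy $r_i^{(k-1)}=r_i^{(k)}-M_{ik}^{(k)}r_k^{(k)}/d_k$, so they remain positive. The same holds for the column sums, and $d_k>0$. Define
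$$\hat w_k=\frac1{d_k}\sum_{i\le k}M^{(k)}_{ik}w_i,\qquad \hat u_k=\frac1{d_k}\sum_{j\le k}M^{(k)}_{kj}u_j,$$
and let $\alpha_k,\beta_k\in(0,1]$ be the sums of the coefficients in $\hat w_k$ and $\hat u_k$ respectively. Thus $u_k-\hat u_k$ is a nonnegative combination of earlier $u_j$ with total weight $1-\beta_k$. For arbitrary vectors $w,u$, truncated to the right size,
$$w^TM^{(k)}u=w^TM^{(k-1)}u+d_k\hat w_k\hat u_k.\tag{6}$$

The form $Q_k=J-w^TM^{(k)}u$ depends only on $x_0,g_0,\dots,g_k$. The later $g_i$ can be chosen successively so that $\hat u_i=0$ for all $i>k$. By (5) and (6), *every $Q_k$ is therefore positive semidefinite*. We write $Q_k(\cdot,\cdot)$ for its symmetric bilinear form.

Let $\mathbf e=(1,0,\dots,0)$. On this trajectory $x_k=w_k=1$ and $u_k=-\mu$, so
$$B_k:=Q_k(\mathbf e)=\mu+\mu^2+\mu\sum_{i\le k}r_i^{(k)},\qquad B_k-B_{k-1}=\mu d_k\alpha_k\beta_k>0.\tag{7}$$
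For $1\le k\le N-1$ put
$$t_k=\sqrt{\frac{B_{k-1}}{B_k}},\qquad \sigma_k=\frac{t_k-\rho}{a},\qquad \theta_k=\frac{\mu d_k\beta_k}{B_k},\qquad \zeta_k=1-\frac{d_k(\alpha_k+\mu\beta_k)^2}{4B_k}.$$
The next lemma shows that $\sigma_k$ can be read as the fraction of step $k$ that is wasted.

**Lemma 3.2.** *We have $0\le\sigma_k<1$, $\ \beta_k,\theta_k\in[1-2\sigma_k,1]$ and $0\le\zeta_k\le2\sigma_k$. Moreover,*
$$\tau\ge\frac1{36}\,\rho^{2N}\exp\left(a\sum_{k=1}^{N-1}\sigma_k\right).$$

**Proof.** See Appendix B.4. ∎

We now relate the $\sigma_k$ to the coefficients. Started from rest and given the constant gradient $-1$, TMM travels in $n$ steps the distance
$$T_n(a)=n+2\sum_{j=0}^{n-1}(n-j)\,\omega^{j+1}\rho^j.\tag{8}$$
We compare this with the distance traveled by (4) under the same input, and set
$$E_k=q\left|\sum_{i=k-n}^{k-1}h_{k,i}-T_n(a)\right|.$$

**Lemma 3.3.** *Let $1\le n\le3/a$ and $n<k<N$, and put $\bar\sigma=a\sum_{i=k-n}^k\sigma_i$. Then*
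$$\min(E_k,a)\le C(\sigma_k+\bar\sigma).$$
*If all coefficients satisfy $|h_{j,i}|\le K/a$ with $K\ge1$, then also $\min(E_k,1)\le CK^2(\sigma_k+\bar\sigma)$.*

**Proof.** See Appendix B.5. ∎

**Proposition 3.4.** *For every fixed-step method and every integer $1\le n\le3/a$,*
$$R_N\ge\frac1{36}\,\rho^{2N}\exp\left(c\,a\sum_{n<k<N}\min(E_k,a)\right).$$
*If all $|h_{j,i}|\le K/a$ with $K\ge1$, one may replace $\min(E_k,a)$ by $K^{-2}\min(E_k,1)$.*

**Proof.** Sum Lemma 3.3 over $k$. Each $\sigma_i$ receives total weight at most $1+a(n+1)\le5$. Apply Lemma 3.2 and let $\tau$ decrease to $R_N$, noting that $E_k$ does not depend on $\tau$. ∎

### 3.2 Lower Bound with Estimates of Strong Convexity Parameter

Fix a positive nonincreasing sequence of tolerances $(\delta_k)$. A sequence $(\mu_k)$ is *admissible* for $\mu$ if it is nonincreasing and
$$\mu\le\mu_k\le\min\{(1+\delta_k)\mu,\ L/2\}.$$

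A *plug-in method* has the form (4), where each $h_{k,i}$ is an arbitrary function of $\mu_0,\dots,\mu_k$. These functions may depend on $L$, on $N$, on the tolerances and on a known interval containing $\mu$. They may also depend on $f^*$, since all our instances have $f^*=0$. Once $\mu$ and the estimates are fixed, we obtain a fixed-step method and its ratio $R_N$.

For $K\ge1$, the method is *$K$-bounded* if $|h_{k,i}|\le K\sqrt{L/\mu_k}$ on admissible sequences. Algorithm 1 and the smooth case of Algorithm 3 of Barré and d'Aspremont are both $1$-bounded plug-in methods (Lemma A.3).

The hard estimates reveal the binary digits of $\mu$ as late as the tolerances allow. Let $0<m\le L/4$ and draw $\mu$ uniformly from $(m,2m]$. Let $\varepsilon_k$ be the largest number $m2^{-j}$, with integer $j\ge0$, that does not exceed $m\delta_k$, and set
$$\mu_k=\varepsilon_k\lceil\mu/\varepsilon_k\rceil.\tag{9}$$
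The grids $\varepsilon_k\mathbb Z$ are nested and contain $m$ and $2m$, so this sequence is admissible. We take $n=\lceil\sqrt{L/m}\,\rceil$, which satisfies $an\le3$.

**Lemma 3.5.** *For any plug-in method run with the estimates (9), any $n<k<N$ and any $\eta>0$,*
$$\mathbb P\left(E_k<\eta\min(\delta_k,1)\right)\le C\eta.$$

**Proof.** See Appendix B.6. ∎

We can now state the main result.

**Proposition 3.6.** *Let $(\delta_k)$ be positive and nonincreasing, $0<m\le L/4$ and $N\ge1$. For every plug-in method there are $\mu\in(m,2m]$ and an admissible sequence such that*
$$R_N\ge\frac1{50}(1-\sqrt q)^{2N}\exp\left(c\sqrt q\sum_{k=1}^{N-1}\min(\delta_k,\sqrt q)\right).\tag{10}$$
*If the method is $K$-bounded, there are $\mu\in(m,2m]$ and an admissible sequence such that*
$$R_N\ge\frac1{50}(1-\sqrt q)^{2N}\exp\left(\frac{c\sqrt q}{K^2}\sum_{k=1}^{N-1}\min(\delta_k,1)\right).\tag{11}$$

**Proof.** By Lemma 3.5, $E_k\ge c\min(\delta_k,1)$ with probability at least $1/2$. Since $\sqrt m\le a\le\sqrt{2m}$,
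$$\mathbb E\sum_{n<k<N}\min(E_k,a)\ge c\sum_{n<k<N}\min(\delta_k,\sqrt{2m}).$$
Choose $\mu$ for which the sum is at least its expectation, and apply Proposition 3.4. Including the indices $k\le n$ raises the exponent by at most $can\le3c$. For $c\le1/10$, this is absorbed by replacing $1/36$ with $1/50$. This proves (10). The same argument with $\min(E_k,1)$ proves (11). ∎

For admissible estimates, the exponent in Proposition 2.2 is at most $15\sqrt q\sum_{k=1}^{N-1}\delta_k$. Hence (10) is sharp up to absolute constants when $\delta_k\le\sqrt q$, and (11) is sharp for fixed $K$ when $\delta_k\le1$.

If $\delta_k\to0$, the minimum in (10) affects only finitely many terms. For instance, take $\delta_k=(k+1)^{-p}$ with $p>0$. Up to factors independent of $N$, the best plug-in method loses, relative to (2),
$$\exp\left(\Theta\Big(\frac{\sqrt q\,N^{1-p}}{1-p}\Big)\right)\ \text{ if }p<1,\qquad N^{\Theta(\sqrt q)}\ \text{ if }p=1,\qquad 1\ \text{ if }p>1.$$

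When the queries do not depend on the horizon, the failure occurs for almost every $\mu$, and it cannot be hidden in an instance-dependent constant.

**Corollary 3.7.** *Let $(\delta_k)$ be positive and nonincreasing.*

1. *If $\sum_k\delta_k<\infty$, then $\rho^{-2N}R_N$ is bounded for Algorithm 1, uniformly over $N$, $\mu\le L/2$ and admissible sequences.*
2. *If $\sum_k\delta_k=\infty$, consider any plug-in method whose query coefficients do not depend on $N$. For almost every $\mu\in(0,L/2]$ there is an admissible sequence with $\rho^{-2N}R_N\to\infty$. For this sequence, there are a single $f\in\mathcal F_{\mu,L}$ on $\ell_2$ and a point $x_0$ whose outputs satisfy $\limsup_N\rho^{-2N}(f(x_N)-f^*)=\infty$.*

**Proof.** The first claim follows from Proposition 2.2. See Appendix B.7 for the second. ∎

These results have two limits. First, for methods with unbounded coefficients and tolerances that stay well above $\sqrt q$, our upper and lower bounds do not match. Second, the estimates (9) are supplied from outside. A rule that computes $\mu_k$ from the iterates, such as the Polyak estimate, may do better. For such a rule, Proposition 3.6 shows only that a non-summable bound on its error cannot by itself prove (2).

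# Appendix

## A Useful Lemmas

The index $*$ refers to the minimizer, with $w_*=u_*=0$ and $\phi_*=0$.

**Lemma A.1.** *For $f\in\mathcal F_{\mu,1}$ and all indices $i,j$, including $*$, we have $\phi_i\ge\phi_j+\langle u_j,w_i-w_j\rangle$.*

**Proof.** Theorem 4 of Taylor et al. [2017] gives
$$f(x_i)-f(x_j)-\langle g_j,x_i-x_j\rangle\ge\tfrac12\|g_i-g_j\|^2+\tfrac{\mu}{2(1-\mu)}\|w_i-w_j\|^2.$$
Multiply by $1-\mu$ and expand. ∎

**Lemma A.2.** *Let $(x_k,g_k)_{k<N}$ be vectors such that $\sum_j\langle u_j,w_j-w_{\pi(j)}\rangle\ge0$ for every permutation $\pi$ of $\{*,0,\dots,N-1\}$. Then some $f\in\mathcal F_{\mu,1}$ with $x^*=0$ and $f^*=0$ satisfies $\nabla f(x_k)=g_k$ for all $k<N$, and*
$$f(x_0)\le4\left(2\mu\|w_0\|^2+\langle w_0,u_0\rangle+\|u_0\|^2\right).$$

**Proof.** The pairs $(w_j,u_j)$ are cyclically monotone. By Rockafellar [1970, Theorem 24.8], there is a closed proper convex $\varphi$ with $u_j\in\partial\varphi(w_j)$ for all $j$, including $*$. Normalize $\varphi(0)=0$.

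The Moreau envelope $\Phi(x)=\min_w\{\varphi(w)+\frac12\|x-w\|^2\}$ is convex and $1$-smooth. It satisfies $\nabla\Phi(w_j+u_j)=u_j$ and $\Phi(w_j+u_j)=\varphi(w_j)+\frac12\|u_j\|^2$. Since $w_k+u_k=(1-\mu)x_k$, the function
$$f(x)=\frac\mu2\|x\|^2+\frac{\Phi((1-\mu)x)}{1-\mu}$$
lies in $\mathcal F_{\mu,1}$ and has the required gradients and minimum. Finally, $\varphi(w_0)\le\langle u_0,w_0\rangle$ gives
$$f(x_0)\le(1-\mu)^{-2}\left(\tfrac\mu2\|w_0\|^2+\langle w_0,u_0\rangle+\tfrac12\|u_0\|^2\right).\qquad∎$$

**Lemma A.3.** *Algorithm 1, and Algorithm 3 of Barré and d'Aspremont [2019] without a proximal term, are $1$-bounded plug-in methods.*

**Proof.** In Algorithm 1, $\omega_j\le\omega_k$ and $\rho_j\le\rho_k$ for $j\le k$. Hence
$$0\le h_{k,i}\le1+\frac{2\omega_k}{1-\omega_k\rho_k}=1+\frac{2(1-a_k)}{a_k(3-a_k)}\le\frac1{a_k}.$$
For the second algorithm we use its authors' notation. The gradient at $x_i$ enters $y_i$ with weight $1$, and enters $v_i$ with weight $a_i/\sum_{j\le i}a_j\mu_j\le a_i/(A_i\mu_i)=\mu_i^{-1/2}$. All other operations are convex combinations whose weights depend only on the estimates. ∎

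## B Proofs of Lemmas and Propositions

### B.1 Proof of Lemma 2.1

Apply Lemma A.1 with $j=k$, giving weight $\rho^2$ to $i=k-1$ and weight $1-\rho^2$ to $i=*$. This yields
$$\phi_k\le\rho^2\phi_{k-1}+\langle u_k,w_k-\rho^2w_{k-1}\rangle.$$
By (3), $u_k=a(\rho z_{k-1}-z_k)$ and $w_k-\rho^2w_{k-1}=a(\rho z_{k-1}+z_k)$. Hence
$$\phi_k+\mu\|z_k\|^2\le\rho^2\left(\phi_{k-1}+\mu\|z_{k-1}\|^2\right).$$
In particular $a\|z_k\|\le\rho W_{k-1}$, and therefore $\frac a2\|w_k\|\le(\rho^2+a\rho)W_{k-1}=\rho W_{k-1}$. ∎

### B.2 Proof of Proposition 2.2

For $k\ge1$, let $\tilde v=\omega(\rho v_k-2g_k)$ be the value that $v_{k+1}$ would take if $\mu_k=\mu$. The definition of $z_{k-1}$ gives $\frac{1+a}2\|v_k\|\le3W_{k-1}$. In the same way, Lemma 2.1 gives $\frac{1+a}2\|\tilde v\|\le3\rho W_{k-1}$. Now
$$\tilde v-v_{k+1}=\left(1-\frac{\omega_k}\omega\right)\tilde v+\omega_k(a_k-a)v_k,$$
where $\omega_k\le\rho$ and
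$$0\le1-\frac{\omega_k}\omega=\frac{2(a_k-a)}{(1+a_k)(1-a)}\le4(a_k-a).$$
Replacing $\tilde v$ by $v_{k+1}$ thus moves $az_k$ by at most $15\rho(a_k-a)W_{k-1}$, and leaves $\phi_k$ and $w_k$ unchanged. Consequently
$$W_k\le\rho\left(1+15(a_k-a)\right)W_{k-1}.$$

At the start, $a\|z_0\|\le a\|w_0\|+\|g_0\|$ and $f(x_0)\ge\phi_0+\frac\mu2\|w_0\|^2+\frac12\|g_0\|^2$, so $W_0^2\le4f(x_0)$. At the end, smoothness gives
$$f(w_k)\le f(x_k)-\tfrac12\|g_k\|^2\le2\phi_k+\mu\|w_k\|^2\le6W_k^2.$$
We conclude using $a_k-a\le(\mu_k-\mu)/(2a)$. ∎

### B.3 Proof of Lemma 3.1

Let $P=J-\frac\mu{8\tau}x_N^2$. For each permutation $\pi$ in Lemma A.2, let
$$P_\pi=\sum_ju_j(w_j-w_{\pi(j)})=w^TM_\pi u.$$
Here $M_\pi$ is the identity minus a principal submatrix of a permutation matrix. It has nonpositive off-diagonal entries and nonnegative row and column sums.

Any $G\succeq0$ of size $N+1$ and trace one is the Gram matrix of vectors $x_0,g_0,\dots,g_{N-1}\in\mathbb R^{N+1}$. Suppose that $\langle P_\pi,G\rangle\ge0$ for all $\pi$. Then Lemma A.2 provides a function $f$ on which the method generates these vectors. We have $f(x_0)>0$, since otherwise all the vectors would vanish. Thus
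$$\tfrac\mu2\|x_N\|^2\le f(x_N)<\tau f(x_0)\le4\tau\langle J,G\rangle,$$
that is, $\langle P,G\rangle>0$.

As $G$ ranges over all positive semidefinite matrices of trace one, the points $(\langle P,G\rangle,(\langle P_\pi,G\rangle)_\pi)$ form a compact convex set. We have shown that it is disjoint from the closed cone $\{(s,(s_\pi)):s\le0,\ s_\pi\ge0\}$. Strict separation gives $\lambda,\lambda_\pi\ge0$ such that $\lambda P-\sum_\pi\lambda_\pi P_\pi$ is positive definite.

This form remains positive definite if we increase $\lambda$ slightly and subtract $\epsilon w^Tu$ for a small $\epsilon>0$. Take $M=(\epsilon I+\sum_\pi\lambda_\pi M_\pi)/\lambda$. ∎

### B.4 Proof of Lemma 3.2

The linear form $\ell_k=\hat w_k+\hat u_k$ does not involve $g_k$, and
$$Q_k=Q_{k-1}-\tfrac{d_k}4\ell_k^2+\tfrac{d_k}4(\hat w_k-\hat u_k)^2.$$
We can choose $g_k$ to cancel the last term. Since $\hat w_k(\mathbf e)=\alpha_k$ and $\hat u_k(\mathbf e)=-\mu\beta_k$, we obtain
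$$S_k:=Q_{k-1}-\tfrac{d_k}4\ell_k^2\succeq0,\qquad S_k(\mathbf e)=\zeta_kB_k.\tag{12}$$
In particular $\zeta_k\ge0$.

As $r_k^{(k)}=d_k\beta_k$, equation (7) gives $\theta_k\le1$, $t_k<1$ and $\theta_k\alpha_k=1-t_k^2$. Set
$$b_k=\mu\beta_k\sqrt{d_k/B_k}=a\sqrt{\beta_k\theta_k}\le a.\tag{13}$$
Then
$$\sqrt{1-\zeta_k}=\frac{1-t_k^2+b_k^2}{2b_k}.$$
The left side is at most one, so $t_k\ge1-b_k$. Since $1-t_k=a(1-\sigma_k)$, this reads
$$0<1-\sigma_k\le\sqrt{\beta_k\theta_k}\le1,$$
which proves the claims on $\sigma_k,\beta_k,\theta_k$. Using $b_k\ge1-t_k$ in the numerator above also gives $\sqrt{1-\zeta_k}\ge(1-t_k)/b_k\ge1-\sigma_k$. Hence $\zeta_k\le2\sigma_k$.

Evaluating $Q_0\succeq0$ at $w_0=u_0=1$ gives $d_0\le3$, so $B_0\le9\mu/2$. Evaluating (5) at $\mathbf e$ gives $B_{N-1}\ge\mu/(8\tau)$. Therefore $\tau\ge\frac1{36}\prod_{k=1}^{N-1}t_k^2$. Finally, $t_k^2\ge\rho^2(1+a\sigma_k)^2\ge\rho^2e^{a\sigma_k}$. ∎

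### B.5 Proof of Lemma 3.3

Let $s=k-n\ge1$. Below, $i$ ranges over $s,\dots,k$. Note that $\bar\sigma\le a(n+1)\le4$ and $t_i\ge\rho\ge1/4$.

Call step $i$ *good* if $\sigma_i\le1/4$, and *bad* otherwise. At a good step, Lemma 3.2 gives $\beta_i,\theta_i\ge1/2$. Using $\mu d_i/B_i=\theta_i/\beta_i$ and $\theta_i\alpha_i=1-t_i^2$, we get
$$\tfrac12\le\frac{\mu d_i}{B_i}\le2,\qquad t_i^2=\rho^2+O(a\sigma_i),\qquad \ell_i(\mathbf e)=\alpha_i-\mu\beta_i=2a\rho+O(a\sigma_i).\tag{14}$$

**A test trajectory.** Define $\xi$ by $x_0=0$ and $g_j=0$ for $j<s$. At a good step take $g_i=-\mu$. At a bad step choose $g_i$ so that $\hat u_i=0$. Coordinates after $k$ play no role. Linear forms written without an argument are evaluated at $\xi$. Set
$$y_i=\frac\mu{B_i}\sum_{j\le i}r_j^{(i)}w_j,\qquad p_i=\frac{Q_i(\xi,\mathbf e)}{B_i},\qquad \Delta_i=\min_{t\in\mathbb R}Q_i(\xi-t\mathbf e)=Q_i(\xi-p_i\mathbf e).$$
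All three vanish at index $s-1$. We will show that $(y_i,p_i)$ nearly satisfies the TMM recursion (3). Let
$$X=\max_{s\le i\le k}\max\{1,|w_i|,|p_i|\},\qquad \eta_i=X(\sigma_i+\bar\sigma).$$

At a good step, $u_i=-\mu(1-\mu+w_i)$. At a bad step, $u_i$ is a nonnegative combination of earlier $u_j$ with total weight at most one. By induction,
$$|u_i|\le\mu(1+X),\qquad |\hat u_i|\le4\mu X,\qquad |g_i|\le6\mu X.\tag{15}$$
By (7), the weights defining $y_i$ are positive and sum to at most one. The weight of $w_i$ is $\theta_i$. Hence
$$|y_i|\le X,\qquad |y_i-w_i|\le2(1-\theta_i)X\le4\sigma_iX.\tag{16}$$

**Bounding $\Delta_i$.** Fix $i$, and let $\xi'=\xi-p_{i-1}\mathbf e$. Let $\mathbf e_i$ be the trajectory with $g_i=1$ and all other coordinates zero. Then
$$Q_i(\mathbf e_i)=d_i,\qquad Q_i(\mathbf e_i,\mathbf e)=-\tfrac{d_i}2(\alpha_i+\mu\beta_i).$$
In the seminorm $\sqrt{Q_i}$, the distance from $\mathbf e_i$ to the line $\mathbb R\mathbf e$ is therefore $\sqrt{d_i\zeta_i}$.

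Put $\gamma=\hat u_i(\xi')=\hat u_i+\mu\beta_ip_{i-1}$. The form $\hat u_i$ vanishes at $\xi'-\gamma\mathbf e_i$, so $Q_i(\xi'-\gamma\mathbf e_i)=\Delta_{i-1}$. The triangle inequality gives
$$\sqrt{\Delta_i}\le\sqrt{\Delta_{i-1}}+|\gamma|\sqrt{d_i\zeta_i}.$$
We have $\sqrt{d_i}\,|\gamma|=O(aX\sqrt{B_i})$. For the term $\mu\beta_ip_{i-1}$ this is (13). The term $\hat u_i$ vanishes at bad steps, and is bounded by (14) and (15) at good steps. Since $\zeta_i\le2\sigma_i$ and $B_i$ increases, summation and the Cauchy–Schwarz inequality give
$$\Delta_i=O\Big(X^2B_i\Big(a\sum_{j=s}^i\sqrt{\sigma_j}\Big)^2\Big)=O(X^2\bar\sigma B_i).\tag{17}$$

**Locating the next query.** The trajectories $\xi'$ and $\mathbf e$ are orthogonal for $Q_{i-1}$. The determinant of their Gram matrix for the form $S_i$ in (12) is thus
$$\Delta_{i-1}S_i(\mathbf e)-\tfrac{d_i}4\ell_i(\xi')^2B_{i-1}.$$
It is nonnegative, so (17) yields
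$$d_i\,\ell_i(\xi')^2\le\frac{4\Delta_{i-1}\zeta_i}{t_i^2}=O(X^2\bar\sigma\sigma_iB_i).\tag{18}$$
The product $\bar\sigma\sigma_i$ of two small factors is what makes the final estimate linear.

**The perturbed recursion.** Identity (6) gives the exact relations
$$y_i=t_i^2y_{i-1}+\theta_i\hat w_i,\qquad p_i=t_i^2p_{i-1}+\frac{\theta_i}2\hat w_i-\frac{1-t_i^2}{2\mu\beta_i}\hat u_i.\tag{19}$$
We claim that
$$\begin{aligned}y_i&=\rho^2y_{i-1}+2a\rho\,p_{i-1}+\mu(1-\mu+y_i)+O(a\eta_i),\\ p_i&=\rho\,p_{i-1}+a(1-\mu+y_i)+O(a\eta_i).\end{aligned}\tag{20}$$

At a good step, (14) and (18) give
$$\hat w_i+\hat u_i=p_{i-1}\ell_i(\mathbf e)+\ell_i(\xi')=2a\rho\,p_{i-1}+O(a\eta_i).$$
In particular $\hat w_i=O(aX)$. From $1-\beta_i\le2\sigma_i$, (15) and (16), we also get
$$\hat u_i=-\mu(1-\mu+y_i)+O(\mu\eta_i).$$
Moreover, $\theta_i=1+O(\sigma_i)$ and $\frac{1-t_i^2}{2\mu\beta_i}=\frac1a-\frac12+O(\sigma_i/a)$. Thus (19) becomes
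$$y_i=\rho^2y_{i-1}+\hat w_i+O(a\eta_i),\qquad p_i=\rho^2p_{i-1}+\frac{\hat w_i+\hat u_i}2-\frac{\hat u_i}a+O(a\eta_i).$$
Substituting the two preceding estimates gives (20).

At a bad step, $\hat u_i=0$, so
$$\theta_i\hat w_i=(1-t_i^2-\mu\beta_i\theta_i)\,p_{i-1}+b_i\sqrt{d_i/B_i}\ \ell_i(\xi')=O(aX),$$
by (13) and (18). Hence $y_i-y_{i-1}$ and $p_i-p_{i-1}$ are $O(aX)$. Since $\eta_i\ge X/4$, the claim (20) holds here too.

**Comparison with TMM.** Let $(w_i^\circ,z_i^\circ)$ be the iterates of TMM started from rest at $0$ at time $s$, with constant gradient $-\mu$. By (3), they solve (20) without error terms, from the same zero initial state. By (8), $w_k^\circ=\mu T_n(a)+\mu$.

Solved for $(y_i,p_i)$, system (20) has transition matrix $I+O(a)$ and constant term $O(a)$. It runs for at most $4/a$ steps, and $a\sum_i\eta_i=O(X\bar\sigma)$. Hence $w_i^\circ,z_i^\circ=O(1)$, and using (16),
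$$|p_i-z_i^\circ|=O(X\bar\sigma),\qquad |w_i-w_i^\circ|=O\left(X(\sigma_i+\bar\sigma)\right).\tag{21}$$
Let $c_1\le1/4$ be a sufficiently small absolute constant.

**Arbitrary coefficients.** If $\bar\sigma\ge c_1a$, the first claim is immediate. Otherwise every $\sigma_i$, and also $\bar\sigma$, is below $c_1$. Then (21) gives $X\le O(1)+X/2$, so $X=O(1)$. All steps are good, so $w_k=\mu\sum_{i=s}^{k-1}h_{k,i}+\mu$. Therefore $E_k=|w_k-w_k^\circ|=O(\sigma_k+\bar\sigma)$.

**Bounded coefficients.** If $\sigma_k+\bar\sigma\ge c_1/K$, the second claim is immediate. Otherwise step $k$ is good. There are at most $4\bar\sigma/a$ bad steps, and $|g_i+\mu|\le7\mu X$ at each of them. Thus, for $s\le j\le k$,
$$\Big|x_j-\mu\sum_{i=s}^{j-1}h_{j,i}\Big|\le28K\bar\sigma X.\tag{22}$$
Since $w_j=(1-\mu)x_j-u_j$, we obtain from (15)
$$|w_j|\le3K+28K\bar\sigma X+\tfrac12(1+X).$$
Together with the bound on $p_i$ in (21), this gives $X=O(K)$. Finally, (21) and (22) yield
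$$E_k\le|w_k-w_k^\circ|+28K\bar\sigma X=O\left(K^2(\sigma_k+\bar\sigma)\right).\qquad∎$$

### B.6 Proof of Lemma 3.5

We have $-\frac{d}{da}\log\omega=\frac2{1-a^2}\in[2,4]$, so $\rho\ge\omega\ge e^{-4a}$. Differentiating (8), and using $an\le3$, gives
$$-T_n'(a)\ge4e^{-8an}\sum_{j=0}^{n-1}(n-j)(j+1)\ge cn^3.$$
Since $n\ge m^{-1/2}$, the derivative of $\mu\mapsto T_n(\sqrt\mu)$ is at most $-c/m^2$ on $(m,2m]$.

Partition $(m,2m]$ into the cells $((j-1)\varepsilon_k,j\varepsilon_k]$. On each cell, $\mu_0,\dots,\mu_k$ are constant, and so is $\sum_{i=k-n}^{k-1}h_{k,i}$. The inequality $E_k<t$ forces $T_n(\sqrt\mu)$ to lie within $t/m$ of this constant. It therefore holds on a subset of the cell of length at most $Ctm$. Hence
$$\mathbb P(E_k<t)\le\frac{Ctm}{\varepsilon_k}.$$
We conclude with $\varepsilon_k\ge\frac m2\min(\delta_k,1)$. ∎

### B.7 Proof of Corollary 3.7

The intervals $(m,2m]$ with $m=2^{-j}$, $j\ge2$, cover $(0,1/2]$. Fix one of them and use the estimates (9). For $k>n$, the variables $Y_k=\min(E_k,a)$ do not depend on the horizon. Let $\gamma_k=\min(\delta_k,\sqrt m)$. Then $\sum_k\gamma_k=\infty$, and Lemma 3.5 gives $\mathbb P(Y_k<\eta\gamma_k)\le C\eta$ for $\eta\le1$.

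Suppose that $\sum_kY_k\le T<\infty$ on an event $A$ of positive probability. Choose $\eta\in(0,1]$ with $C\eta\le\mathbb P(A)/2$. Then
$$T\ge\sum_{k>n}\mathbb E[Y_k\mathbf 1_A]\ge\frac{\eta\,\mathbb P(A)}2\sum_{k>n}\gamma_k=\infty,$$
a contradiction. So $\sum_kY_k=\infty$ almost surely, and Proposition 3.4 gives $\rho^{-2N}R_N\to\infty$.

For such a $\mu$, choose increasing horizons $N_j$ with $R_{N_j}>4^j\rho^{2N_j}$. The scaling $f\mapsto t^2f(\cdot/t)$ preserves $\mathcal F_{\mu,1}$. Hence there are instances $(f_j,x_0^j)$, with minimum zero at the origin, such that
$$f_j(x_0^j)=2^{-j},\qquad f_j(x^j_{N_j})\ge2^j\rho^{2N_j}.$$
On the Hilbert direct sum of their spaces, $f(x)=\sum_jf_j(x^j)$ is $1$-smooth and $\mu$-strongly convex. The point $x_0=(x_0^j)_j$ has finite norm, because $\frac\mu2\|x_0^j\|^2\le2^{-j}$. The method (4) acts separately on each block, so $f(x_{N_j})\ge2^j\rho^{2N_j}$ for all $j$. ∎
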